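# A short proof that zero-suppressed binary decision diagrams are efficiently learnable from queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zero-suppressed binary decision diagrams (ZDDs) encode families of subsets of an ordered universe. Mizumoto et al. (2017) showed that a reduced ZDD with $n$ internal nodes over $m$ elements can be learned from $n$ counterexamples and at most $n(4n+\lfloor\log m\rfloor)$ membership queries. We prove this with a simpler learner, which compares the nodes of all levels on one common family of test sets. It needs at most $n$ counterexamples and $2n^2+n+1$ membership queries, independently of $m$.

**Keywords:** Zero-suppressed binary decision diagrams; Query learning; Observation tables

## 1. Introduction

A *zero-suppressed binary decision diagram (ZDD)* (Minato, 1993) stores a family of sets as a graph in which absent elements can be skipped. We consider identifying an unknown ZDD in the model of Angluin (1987). The learner may test a single set by a *membership query (MQ)*, or submit a ZDD in an *equivalence query (EQ)* and receive either confirmation or a counterexample.

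Learners for decision diagrams descend from those for finite automata (Angluin, 1987; Rivest and Schapire, 1993; Kearns and Vazirani, 1994). The added difficulty is that edges skip levels, and filling in those levels can multiply the size by the number $m$ of variables. Gavaldà and Guijarro (1995) adapted Angluin's algorithm to ordered binary decision diagrams. Nakamura (2005) saved a factor of $m$ in the number of MQs by keeping a classification tree for each level, and later extended this method to multi-terminal diagrams (Nakamura, 2024). Mizumoto et al. (2017, Theorem 4) carried it over to ZDDs, learning a target with $n$ internal nodes from $n$ counterexamples and at most $n(4n+\lfloor\log m\rfloor)$ MQs. Theirs is the only proof of this bound that we know. It uses $m+1$ classification trees with special leaves for skipped levels, a dummy root and a binary search, and it verifies five invariants against three kinds of update.

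In this paper we obtain the same guarantee, with fewer MQs, from a different algorithm. We regard a test as a *set* rather than as a suffix of fixed length, so that it applies at every level. A node is identified by the tests it accepts, and a new node is labeled with the least element occurring in those tests. An edge that skips too far and an edge that enters the wrong node are then the same error: two different families agree on all current tests. Adding a test is the only update needed, and the hypothesis is rebuilt from stored answers instead of being repaired.

The table of answers is Angluin's idea. Keeping its representatives distinct and extracting one test from each counterexample is due to Rivest and Schapire. From Mizumoto et al. we take the observation that one accepted set certifies that a node cannot be suppressed. We use none of these papers' lemmas.

## 2. Preliminaries

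The universe is $X=\{1,\dots,m\}$ with $m\ge1$. Strings are binary and have length at most $m$, and $\varepsilon$ is the empty string. For $p=b_1\dots b_k$ we put $|p|=k$ and $\langle p\rangle=\{i\mid b_i=1\}$. Symmetric difference is written $\triangle$.

### 2.1. Zero-suppressed binary decision diagram

A ZDD consists of two *terminals* $\bot,\top$, both labeled $m+1$, and *internal nodes* labeled with elements of $X$. Each internal node $v$ has children $\mathrm{ch}_0(v)$ and $\mathrm{ch}_1(v)$, whose labels exceed that of $v$. One node is the *root*, and all internal nodes are reachable from it. Nodes represent families of sets: $[\![\bot]\!]=\emptyset$, $[\![\top]\!]=\{\emptyset\}$, and for an internal node $v$ with label $x$ and any $Y\subseteq X$,

$$Y\in[\![v]\!]\iff Y\setminus\{x\}\in[\![\mathrm{ch}_b(v)]\!],\qquad\text{where } b=1 \text{ if } x\in Y \text{ and } b=0 \text{ otherwise.}\tag{1}$$

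Thus the members of $[\![v]\!]$ are subsets of $\{x,\dots,m\}$. The ZDD represents the family of its root. Every family has a unique smallest ZDD up to isomorphism, its *reduced* ZDD (Minato, 1993). We need this fact only to conclude that our output is the target itself, and not just an equivalent diagram.

Fix a reduced ZDD $D_*$ with $n$ internal nodes that represents a family $F$, and let

$$\mathcal N=\{[\![v]\!]\mid v\text{ is a node of }D_*\},\qquad\text{so that } |\mathcal N|\le n+2.$$

The *residual* of a string $p$ is

$$F_p=\{\,Y\subseteq\{|p|+1,\dots,m\}\mid \langle p\rangle\cup Y\in F\,\}.$$

We also put $F_\bot=\emptyset$ and $F_\top=\{\emptyset\}$. By their definition, residuals obey the same rule as nodes: for $x=|p|+1\le m$, any $Y\subseteq X$, and $b$ as in (1),

$$Y\in F_p\iff Y\setminus\{x\}\in F_{pb}.\tag{2}$$

The following fact is standard.

**Lemma 1** *Every residual belongs to $\mathcal N$.*

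**Proof** We show by induction on $|p|$ that $F_p=[\![v]\!]$ for a node $v$ of $D_*$ whose label exceeds $|p|$. For $p=\varepsilon$ take the root. Suppose this holds for $p$ and $v$, and let $x=|p|+1\le m$. If $v$ has label $x$, then $F_{pb}=[\![\mathrm{ch}_b(v)]\!]$ by (1) and (2). Otherwise no member of $F_p$ contains $x$, so $F_{p0}=[\![v]\!]$ and $F_{p1}=[\![\bot]\!]$. ■

### 2.2. Query learning

The learner knows $m$ but not $n$, and has to output $D_*$. An MQ on $Y\subseteq X$ tells whether $Y\in F$. An EQ on a ZDD $H$ returns Yes if $[\![H]\!]=F$, and otherwise a *counterexample* from $F\triangle[\![H]\!]$. Deciding whether $Y\in F_p$ takes at most one MQ, namely on $\langle p\rangle\cup Y$. Our learner stores all answers and never repeats an MQ.

## 3. Data Structures for Learning ZDDs

### 3.1. Tests and Nodes

The learner keeps two collections, which only grow.

- A family $T$ of subsets of $X$, called *tests*. Initially $T=\{\emptyset\}$.
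- A set $V$ of *nodes*. Initially $V=\{\bot,\top\}$. Every further node is a string $p$ with $|p|<m$, and its label is $|p|+1$.

The *trace* of a family $G$ is $G\cap T$, and the trace of a node $u\in V$ is $F_u\cap T$. The terminals always have the traces $\emptyset$ and $\{\emptyset\}$.

### 3.2. Invariant Properties

We maintain two conditions.

**C1.** Distinct nodes of $V$ have distinct traces.

**C2.** The label of each string in $V$ occurs in some member of its trace.

Both hold initially, and neither can be destroyed by enlarging $T$. By C1 and Lemma 1, the map $u\mapsto F_u$ is an injection from $V$ into $\mathcal N$. Hence $V$ contains at most $n$ strings.

## 4. Algorithm

Algorithm 1 is the main loop. Each round recomputes all edges, asks an EQ, and adds one test if the answer is a counterexample.

**Algorithm 1: Learning ZDDs**

```
T := {∅};  V := {⊥, ⊤}
loop
    root := Find(ε)
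    for each string p in V, including those added during this loop, do
        ch_0(p) := Find(p0);  ch_1(p) := Find(p1)
    H := the terminals and the nodes reachable from root
    if EQ(H) = Yes then output H and stop
    add Extract-Test(Y) to T, where Y is the counterexample
```

### 4.1. Finding a Node

Find returns a node with the same trace as $F_p$. If there is none, it creates one by padding $p$ with zeros up to the first element that occurs in the trace.

**Algorithm 2: Find($p$)**

```
S := F_p ∩ T
if some u in V has trace S then return u
x := the least element occurring in a member of S
u := p followed by x − 1 − |p| zeros
add u to V and return u
```

### 4.2. Extracting a Test

Two families are attached to a node $u$ of $H$: the family $[\![u]\!]$ that it represents in $H$, and the family $F_u$ that it is meant to represent. Extract-Test follows the counterexample down $H$ for as long as these two disagree on what remains of it.

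**Algorithm 3: Extract-Test($Y$)**

```
u := root
while u is internal and Y ∈ F_u △ ⟦u⟧ do
    x := the label of u
    b := 1 if x ∈ Y, and 0 otherwise
    u := ch_b(u);  Y := Y \ {x}
return Y
```

## 5. Example Run

Take the target used by Mizumoto et al., $F=\{\{3\},\{1,2\},\{1,3\},\{1,2,3\}\}$, for which $m=3$ and $n=4$. One possible run is the following.

| Round | New nodes | $[\![H]\!]$ | Answer to the EQ | New test |
|---|---|---|---|---|
| 1 | none | $\emptyset$ | $\{1,2\}$ | $\{1,2\}$ |
| 2 | $\varepsilon$ | $\emptyset$ | $\{1,2\}$ | $\{2\}$ |
| 3 | $1$ | $\{\{1,2\}\}$ | $\{1,2,3\}$ | $\{3\}$ |
| 4 | $00,\ 11$ | $F$ | Yes | |

In round 4 the trace of $F_0$ is $\{\{3\}\}$. So Find($0$) creates the node $00$ with label 3, and the 0-edge of the root skips level 2. The residual $F_{10}$ has the same trace, so Find($10$) returns the same node.

## 6. Correctness and Efficiency

We first check that the hypotheses are ZDDs, and then that every counterexample makes progress.

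**Lemma 2** *Suppose C1 and C2 hold. Then Find($p$) is well defined and preserves both conditions. It returns a node $u$ with $F_u\cap T=F_p\cap T$ whose label exceeds $|p|$.*

**Proof** Let $S=F_p\cap T$, and suppose no node has trace $S$. Then $S$ is neither $\emptyset$ nor $\{\emptyset\}$, so $x$ exists and $|p|<x\le m$. The new string $u$ has label $x$ and satisfies $\langle u\rangle=\langle p\rangle$. Hence $F_u$ consists of those members of $F_p$ that are contained in $\{x,\dots,m\}$. These include all members of $S$, so $u$ has trace $S$, and C1 and C2 are preserved.

Whether old or new, the returned node therefore has trace $S$. If it is a string, C2 places its label in a member of $S\subseteq F_p$, so the label exceeds $|p|$. If it is a terminal, its label is $m+1>|p|$. ■

Thus C1 and C2 hold throughout. The for loop ends because $V$ has at most $n$ strings. Labels increase along edges, since a string $p$ has label $|pb|$. So every hypothesis is a ZDD with at most $n$ internal nodes.

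**Lemma 3** *Given a counterexample, Extract-Test returns a set in $G\triangle G'$ for two families $G,G'\in\mathcal N$ with the same current trace.*

**Proof** We claim that whenever the loop condition is evaluated, there is a string $p$ with

$$F_p\cap T=F_u\cap T\qquad\text{and}\qquad Y\in F_p\triangle[\![u]\!].\tag{3}$$

At the start $p=\varepsilon$ works, since the root is Find($\varepsilon$) and $Y$ is a counterexample. If the loop body is entered, then $Y\in F_u\triangle[\![u]\!]$, and (1) and (2) give

$$Y\setminus\{x\}\in F_{ub}\triangle[\![\mathrm{ch}_b(u)]\!].$$

As $\mathrm{ch}_b(u)$ is Find($ub$), Lemma 2 shows that (3) holds at the next evaluation, with the string $ub$ as $p$.

When the loop ends we have $Y\notin F_u\triangle[\![u]\!]$. This is true also if $u$ is a terminal, because then $F_u=[\![u]\!]$. Together with (3) it yields $Y\in F_p\triangle F_u$. These two families have the same trace by (3), and they lie in $\mathcal N$ by Lemma 1. ■

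**Theorem 4** *Let $D_*$ be any reduced ZDD with $n$ internal nodes over a universe of size $m$. Algorithm 1 outputs $D_*$ in time polynomial in $n$ and $m$. It asks at most $n$ EQs before the one answered Yes, and at most $2n^2+n+1$ MQs. For $n\ge1$ this is at most $4n^2\le n(4n+\lfloor\log m\rfloor)$ MQs.*

**Proof** Consider the number of distinct traces of members of $\mathcal N$. It starts at 2 and never exceeds $n+2$. Adding a test keeps distinct traces distinct, so by Lemma 3 the number grows with each counterexample. Hence there are at most $n$ counterexamples, and $|T|\le n+1$. The last hypothesis represents $F$ with at most $n$ internal nodes, so it is isomorphic to $D_*$.

Every MQ made by Find is on a set $\langle p\rangle\cup Y$, where $Y\in T$ and $p$ is an argument of Find or a string in $V$. By induction along the run, all these sets $\langle p\rangle$ belong to

$$R=\{\emptyset\}\cup\{\langle q1\rangle\mid q\text{ is a string in }V\}.$$

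Indeed, an argument is $\varepsilon$, $q1$ or $q0$ for a string $q$ already in $V$, and a new node is an argument followed by zeros. Appending zeros to a string does not change its set. Both $R$ and $T$ only grow and have at most $n+1$ members, so all calls of Find together ask at most $(n+1)^2$ MQs.

Extract-Test asks at most one MQ per internal node visited, hence at most $n$ per call. It is called at most $n$ times. The first call asks none, because for $T=\{\emptyset\}$ the root is a terminal. The total is therefore at most

$$(n+1)^2+n(n-1)=2n^2+n+1.$$

Finally, there are at most $n+1$ rounds, each with at most $2n+1$ calls of Find and one of Extract-Test. Each call takes polynomial time. ■

**Counting conventions.** The "$n$ EQs" in Theorem 4 of Mizumoto et al. likewise omit the confirming query: their example has four internal nodes and takes five EQs. For $n=0$, both algorithms ask one MQ. Their abstract states the bounds in terms of the number of nodes. With $N=n+2$ nodes, our learner asks at most $N-1$ EQs in all and fewer than $2N^2$ MQs on every target. Theorem 4 thus covers both formulations.

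## 7. Concluding Remarks

The proof uses the set semantics of ZDDs twice. Skipping a level leaves a family unchanged, so a single trace determines both the label and the identity of a node. Following a 0-edge leaves the set $\langle p\rangle$ unchanged, so the table of answers has only $n+1$ rows.

Binary search is not needed for Theorem 4, but it improves the constant, as in Rivest and Schapire (1993). Follow the counterexample all the way to a terminal, along a path of at most $n+1$ nodes. The proof of Lemma 3 applies at any node of this path where the loop condition fails, provided that the node is the root or the condition holds at its predecessor. Since the condition fails at the terminal, binary search finds such a node with at most $\lceil\log_2(n+1)\rceil$ MQs. The total then becomes at most $(n+1)^2+n\lceil\log_2(n+1)\rceil$.

## References

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

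R. Gavaldà and D. Guijarro. Learning ordered binary decision diagrams. In *Algorithmic Learning Theory (ALT 1995)*. Springer, 1995.

M. Kearns and U. Vazirani. *An Introduction to Computational Learning Theory.* MIT Press, 1994.

S. Minato. Zero-suppressed BDDs for set manipulation in combinatorial problems. In *Proceedings of the 30th Design Automation Conference*, pages 272–277. ACM, 1993.

H. Mizumoto, S. Todoroki, Diptarama, R. Yoshinaka, and A. Shinohara. An efficient query learning algorithm for zero-suppressed binary decision diagrams. In *Algorithmic Learning Theory (ALT 2017)*, PMLR 76:360–371, 2017.

A. Nakamura. An efficient query learning algorithm for ordered binary decision diagrams. *Information and Computation*, 201:178–198, 2005.

A. Nakamura. Query learning algorithm for ordered multi-terminal binary decision diagrams. *Discrete Applied Mathematics*, 352:69–87, 2024.

R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2):299–347, 1993.
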